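\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Wide GELU Networks Fit Their Data:\\ Unconditional Convergence in the Feature-Learning Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide networks have many global minima, but whether training reaches one is a separate question. In the mean-field scaling, the known answer for standard smooth activations is conditional: if the infinite-width gradient flow converges, its limit is optimal. We prove guarantees that assume nothing about the trajectory. They concern two-layer networks with both layers trained, any number of samples, and Gaussian initialization at any scale. First, for GELU networks with a linear skip connection and ordinary weight decay $\lambda>0$, the predictions converge on every dataset with distinct inputs, and the limiting residual is $O(\lambda)$. The proof rests on the transcendence of the error function. Second, for GELU, SiLU and softplus networks without a skip connection and almost all labels, the loss converges exponentially to zero under a very weak weight decay, which may stay off until the norm exceeds any prescribed bound. At finite width the failure probability is exponentially small in the width, and the zero-loss minimum that is reached has a condition number bounded independently of the width.
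\end{abstract}

\section{Introduction}

Why does width make training succeed? Sareen et al.\ \cite{sareen} give a geometric account. The symmetries created by splitting neurons \cite{simsek} precondition the Hessian and enlarge the set of global minima. Their results concern which minima exist, and they leave open whether training finds them.

In the kernel regime this question is well understood \cite{jacot,du,lazy}, but there the features hardly move. The mean-field scaling, which is the two-layer case of $\mu$P, does learn features. Chizat and Bach \cite{cb} showed that in this scaling the infinite-width flow cannot converge to a non-minimizer. Petit, Poon and Peyr\'e \cite{ppp} recently extended this to GELU and SiLU. Both works \emph{assume} that the flow converges.

The assumption carries real weight. If the residual settles at a value that is too large, some open set of neurons grows without bound, and a wide network has neurons in that set. If instead the residual drifts forever along a continuum of critical points, the set moves, and it may move before its few neurons have grown enough to matter. We rule out such drift in two ways.

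\textbf{Mechanism 1: Transcendence.} A curve of critical points of a GELU network forces an algebraic relation between error functions. Only trivial relations exist, and weight decay is incompatible with the cancellations they require.

\textbf{Mechanism 2: A Sard Theorem for All Widths at Once.} For almost all labels, the nearly critical networks of all widths and norms have residuals close to a single finite set.

\paragraph{Contributions.}
\begin{itemize}
\item A GELU network with a linear skip connection and weight decay has finitely many critical points, for every dataset and width (Section~\ref{sec:rigid}).
\item Its infinite-width flow converges, and the limiting residual is $O(\lambda)$. The limiting loss is at most the \emph{globally optimal} regularized loss of ReLU networks (Section~\ref{sec:wd}).
\item For all the usual smooth rectifiers and almost all labels, any sufficiently weak confinement of the norm gives exponential convergence to zero loss (Section~\ref{sec:zero}).
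\item At width $m$, training fails with probability at most $Ce^{-cm}$, and the zero-loss minimum it reaches is well conditioned uniformly in $m$ (Section~\ref{sec:finite}).
\end{itemize}
Proofs are in Appendix~\ref{app:proofs}. Related work, including the ideas we borrow, is in Appendix~\ref{app:related}.

\section{Preliminaries}

\paragraph{Data and Activations.}
The inputs $x_1,\dots,x_n\in\R^d$ are the rows of $X$. They are nonzero and pairwise non-parallel, as any distinct inputs are once a bias coordinate is appended. The labels are $y\in\R^n$. We assume no relation between $n$ and $d$.

A \emph{smooth rectifier} is a definable $C^2$ function $\sigma$ such that $\sigma(z)-z_+$ and $\sigma(z)-z\sigma'(z)$ are bounded. Definability is a tameness condition recalled in Appendix~\ref{app:tools}. Examples are softplus, SiLU, Mish and
\[
\mathrm{GELU}(z)=z\Phi(z),
\]
where $\Phi$ is the standard normal distribution function, with density $\varphi$.

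\paragraph{Networks and Loss.}
A neuron $\theta=(a,w)\in\R\times\R^d$ has output vector $h(\theta)=a\,\sigma(Xw)\in\R^n$. A network is a probability measure $\mu$ on neurons with finite second moment, together with a skip weight $\beta\in\R^d$. Width $m$ corresponds to $\mu=\frac1m\sum_j\delta_{\theta_j}$. Set
\[
f(\mu)=\int h\,d\mu,\qquad r=y-X\beta-f(\mu),\qquad L=\tfrac12|r|^2,\qquad M=\int|\theta|^2d\mu .
\]
We write $G_r(\theta)=\ip r{h(\theta)}$, and $\|\cdot\|$ for the norm of $L^2(\mu)$.

\paragraph{Training.}
Gradient flow in the mean-field scaling, with weight decay $\lambda(t)\ge0$, is
\begin{equation}\label{eq:flow}
\dot\theta=\nabla G_{r(t)}(\theta)-\lambda(t)\,\theta .
\end{equation}
With a skip connection, $\dot\beta=X^\top r$ and $\beta(0)=0$, so $\beta$ is not penalized. Without one, $\beta\equiv0$. A \emph{solution} is a curve $(\mu_t,\beta(t))$, with continuous $r$ and $\lambda$, in which $\mu_t$ is the image of $\mu_0$ under the flow of \eqref{eq:flow}. This covers finite and infinite width. Solutions exist (Lemma~\ref{lem:compact}), and our theorems hold for every solution.

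\paragraph{ReLU Benchmarks.}
The path norm of the ReLU network $X\beta+\sum_ja_j(Xw_j)_+$ is $\sum_j|a_j||w_j|$. Let $P(y)$ be the infimum of the path norms of such networks that fit $y$. Put
\[
\Gamma=\max_{s\in\{\pm1\}^n}P(s),\qquad \cN(r)=\max_{|w|=1}\big|\ip r{(Xw)_+}\big| .
\]
If $r_i\neq0$, then $w\mapsto\ip r{(Xw)_+}$ has a kink along $x_i^\perp$. Hence $\cN$ is a norm, ReLU features span $\R^n$, and $P$ and $\Gamma$ are finite.

\section{Characterizing Critical Points}\label{sec:rigid}

In this section and the next, $\sigma$ is GELU, the network has a skip connection, and $\lambda>0$ is constant. Training is then the gradient flow of $F=L+\frac\lambda2M$.

\begin{tcolorbox}[title=Example: Splitting a Neuron, colback=blue!5]
Without weight decay, duplicating a neuron at a critical point and redistributing its output weight produces a line of critical points. With weight decay, each copy must satisfy $\lambda a=\ip r{\sigma(Xw)}$. Only the even split survives.
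\end{tcolorbox}

One might expect other families of critical points to survive, at least on special datasets. None does.

\begin{theorem}[Rigidity]\label{thm:rigid}
For every $X$, $y$, $\lambda>0$ and width $m$, only finitely many $(\theta_1,\dots,\theta_m)$ occur at critical points of $F$.
\end{theorem}

The proof allows the neurons to carry arbitrary fixed masses. This is needed at infinite width. There the flow itself decides how much mass gathers at each location, so those masses cannot be assumed generic.

\section{Convergence Under Weight Decay}\label{sec:wd}

\begin{theorem}[Convergence]\label{thm:conv}
For every $X$, $y$, $\lambda>0$ and $\mu_0$, the residual $r(t)$ converges to a limit $r_\infty$ with $X^\top r_\infty=0$, and $\mu_t$ converges weakly to a finitely supported measure.
\end{theorem}

Width enters through the support of the initialization.

\begin{theorem}[Fitting Every Dataset]\label{thm:fit}
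If $\mu_0$ has full support, then $\cN(r_\infty)\le\lambda$. Consequently
\begin{equation}\label{eq:fit}
\sum_i|r_{\infty,i}|\le\lambda\Gamma,\qquad \lim_{t\to\infty}F\le\lambda C_*,\qquad C_*:=P(y)+\tfrac16\Gamma\sqrt{P(y)} .
\end{equation}
Moreover, for every ReLU network with predictions $\hat y$ and path norm $\hat P$,
\begin{equation}\label{eq:compete}
\lim_{t\to\infty}\Big(L+\lambda\int a^2d\mu_t\Big)\le\tfrac12|y-\hat y|^2+\lambda\hat P .
\end{equation}
\end{theorem}

Thus the limiting loss is at most $\frac12\lambda^2\Gamma^2$, whatever the labels and the scale of the initialization. The inequality $\cN(r)\le\lambda$ is the dual feasibility condition of the convex problem over ReLU networks of unlimited width.

\section{Reaching Zero Loss}\label{sec:zero}

Now let $\sigma$ be any smooth rectifier.

\subsection{Nearly Critical Networks}

For $f,r\in\R^n$ and $R\ge e$, define
\[
\delta(f,r,R)=\inf\Big\{|f(\mu)-f|+|\tilde r-r|+\sqrt R\,\log R\,\|\nabla G_{\tilde r}\|\ :\ \tilde r\in\R^n,\ e+M(\mu)\le R\Big\}.
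\]
Let $\Delta=\inf_R\delta$ and $\Lambda=\{\Delta=0\}$. The function $\Delta$ is $1$-Lipschitz in each argument. The set $\Lambda$ records the predictions and residuals of critical points of every width, including critical points at infinity. Its counterpart with a skip connection is
\[
\Lambda^+=\{(f+X\beta,r):(f,r)\in\Lambda,\ X^\top r=0,\ \beta\in\R^d\}.
\]

\begin{theorem}[Sard Theorem for All Widths]\label{thm:sard}
There is a closed null set $\cE\subset\R^n$, depending only on $X$ and $\sigma$, such that for $y\notin\cE$:
\begin{enumerate}
\item[(i)] only finitely many $r$ satisfy $(y-r,r)\in\Lambda$;
\item[(ii)] no $u\ne0$ satisfies $(y,u)\in\Lambda\cup\Lambda^+$.
\end{enumerate}
\end{theorem}

\subsection{Exponential Convergence}

We drop the skip connection and take $\lambda=L\,q(M)$, where $q$ is locally Lipschitz and
\begin{equation}\label{eq:q}
0\le q(M)\le\frac{\varepsilon_0}{(e+M)\log(e+M)},\qquad\int_0^\infty q=\infty .
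\end{equation}
This term vanishes to second order at zero loss. It changes neither the zero-loss networks nor the linearized dynamics at them.

\begin{tcolorbox}[title=Example: A Remote Safeguard, colback=orange!5]
For any $M_1>0$ and $0<\varepsilon\le\varepsilon_0$, one may take
\[
q(M)=\frac{\varepsilon\min\{1,(M-M_1)_+\}}{(e+M)\log(e+M)} .
\]
Training is then exactly unregularized gradient flow while $M\le M_1$.
\end{tcolorbox}

\begin{theorem}[Zero Loss]\label{thm:zero}
Let $y\notin\cE$. There is $\varepsilon_0=\varepsilon_0(X,y,\sigma)>0$ with the following property. For every $q$ satisfying \eqref{eq:q} and every $\mu_0$ of full support, $\mu_t$ converges in the Wasserstein distance $W_2$, and $L(t)\to0$ exponentially fast.
\end{theorem}

Choosing $M_1>\sup_tM(t)$ in the example gives a statement about the unmodified flow.

\begin{corollary}[No Weight Decay]\label{cor:plain}
Let $y\notin\cE$, let $\mu_0$ have full support, and let $\lambda\equiv0$. Then either $L\to0$ exponentially fast, or $M$ is unbounded.
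\end{corollary}

\section{Probability of Reaching a Well-Conditioned Minimum}\label{sec:finite}

At width $m$ we take Hessians in the coordinates $\theta_j/\sqrt m$ (and $\beta$), in which training is a Euclidean gradient flow.

\begin{theorem}[Finite Width]\label{thm:finite}
Draw $m$ neurons independently from any nondegenerate Gaussian $\mu_0$. In each case below there are $T,c,C,\kappa>0$, independent of $m$, such that the conclusion holds with probability at least $1-Ce^{-cm}$.
\begin{enumerate}
\item[(a)] In the setting of Section~\ref{sec:wd}, for every $y$ and all $t\ge T$,
\[
L\le\lambda(C_*+1),\qquad M\le2(C_*+1).
\]
\item[(b)] Suppose in addition that $y\notin\cE$ and $\lambda\le\lambda_0(X,y)$, and switch off weight decay at time $T$. Then the parameters converge and $L(t)\le Ce^{-\kappa t}$. The Hessian of $L$ at the limit has exactly $n$ nonzero eigenvalues, all in $[\kappa,1/\kappa]$. Here $\kappa$ depends only on $(X,y)$.
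\item[(c)] In the setting of Theorem~\ref{thm:zero}, the conclusions of (b) hold, with $\kappa$ depending also on $\sigma$, $q$ and $\mu_0$.
\end{enumerate}
\end{theorem}

\section{Discussion}

\subsection{Implications for Optimization}
Theorem~\ref{thm:finite} gives dynamical counterparts of both mechanisms in \cite{sareen}. The whole basin of attraction of the global minima has probability exponentially close to one. The minimum that training selects has a condition number, modulo flat directions, that stays bounded as the width grows.

\subsection{Implications for Simplicity Bias}
By Theorem~\ref{thm:conv}, all but a vanishing fraction of the neurons condense onto finitely many values, that is, onto an even split of a finite network. The remaining neurons may diverge and still contribute, in which case they act as ReLU units (Lemma~\ref{lem:large}). By \eqref{eq:compete}, the limit of $\int a^2d\mu_t$ is at most the path norm of any ReLU teacher that fits the data.

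\subsection{Limitations and Future Work}
We do not settle the flow with no regularization at all. Corollary~\ref{cor:plain} leaves open a divergence of the norm at positive loss, which is observed at finite width \cite{channels}. Theorem~\ref{thm:fit} uses the exact GELU and the unpenalized skip connection, and it does not claim that the limit minimizes $F$. Theorem~\ref{thm:zero} excludes a null set of labels. All results concern gradient flow on the squared training loss with one hidden layer and one output. The constants in Theorem~\ref{thm:finite} are not explicit, so the required width may be very large.

\section{Conclusion}
For two-layer networks with standard smooth rectifiers, the convergence hypothesis of mean-field theory can be replaced by conditions on the architecture, the labels and the weight decay, all fixed before training starts. Under these conditions, sufficient width guarantees that the data are fitted in the feature-learning regime.

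\begin{thebibliography}{99}\small
\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 1971.
\bibitem{bcfn} D. Bl\'azquez-Sanz, G. Casale, J. Freitag, J. Nagloo. A differential approach to Ax--Schanuel, I. arXiv:2102.03384.
\bibitem{bf} E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. \emph{JMLR} 26, 2025.
\bibitem{cvb} Z. Chen, E. Vanden-Eijnden, J. Bruna. On feature learning in neural networks with global convergence guarantees. \emph{ICLR}, 2022.
\bibitem{conic} L. Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Math. Program.} 194, 2022.
\bibitem{cb} L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem{lazy} L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
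\bibitem{cooper} Y. Cooper. Global minima of overparameterized neural networks. \emph{SIAM J. Math. Data Sci.} 3, 2021.
\bibitem{dacunto} D. D'Acunto. Valeurs critiques asymptotiques d'une fonction d\'efinissable dans une structure o-minimale. \emph{Ann. Polon. Math.} 75, 2000.
\bibitem{vdd} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge, 1998.
\bibitem{dil} D. Drusvyatskiy, A. Ioffe, A. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{du} S. Du, X. Zhai, B. P\'oczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem{kos} K. Kurdyka, P. Orro, S. Simon. Semialgebraic Sard theorem for generalized critical values. \emph{J. Differential Geom.} 56, 2000.
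\bibitem{ls} J.-M. Lion, P. Speissegger. Analytic stratification in the Pfaffian closure of an o-minimal structure. \emph{Duke Math. J.} 103, 2000.
\bibitem{channels} F. Martinelli, A. van Meegen, B. \c{S}im\c{s}ek, W. Gerstner, J. Brea. Flat channels to infinity in neural loss landscapes. \emph{NeurIPS}, 2025.
\bibitem{mmn} S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. \emph{PNAS} 115, 2018.
\bibitem{ppp} R. Petit, C. Poon, G. Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem{ros} M. Rosenlicht. Integration in finite terms. \emph{Amer. Math. Monthly} 79, 1972.
\bibitem{sareen} K. Sareen, M. Pedramfar, S.-O. Kaba, M. Shakerinava, S. Ravanbakhsh. The role of symmetry in optimizing overparameterized networks. arXiv:2604.25150, 2026.
\bibitem{simsek} B. \c{S}im\c{s}ek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. \emph{ICML}, 2021.
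\bibitem{sontag} E. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. \emph{Adv. Comput. Math.} 5, 1996.
\bibitem{sp} P. Speissegger. The Pfaffian closure of an o-minimal structure. \emph{J. Reine Angew. Math.} 508, 1999.
\bibitem{wfr} X. Wang, Z. Jiang, Z. Li, M. Liu, Y. Wang, J. Yang. Convergence and global optimality of Wasserstein--Fisher--Rao descent for Gaussian mixtures. arXiv:2611.14428, 2026.
\bibitem{wlp} Y. Wang, J. Lacotte, M. Pilanci. The hidden convex optimization landscape of regularized two-layer ReLU networks. \emph{ICLR}, 2022.
\bibitem{woj} S. Wojtowytsch. On the convergence of gradient descent training for two-layer ReLU-networks in the mean field regime. arXiv:2005.13530.
\end{thebibliography}

\appendix
\section{Proof Details}\label{app:proofs}

\subsection{Common Tools}\label{app:tools}

\paragraph{Definability.}
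``Definable'' refers to the Pfaffian closure of the real field. This structure contains $\exp$ and $\Phi$, is o-minimal \cite{sp}, and has analytic cell decomposition \cite{ls}. Definable sets are closed under first-order constructions. We use the following standard consequences \cite{vdd}.
\begin{enumerate}
\item[(O1)] A definable family of nonempty sets has a definable selection.
\item[(O2)] A definable set is a finite disjoint union of locally closed analytic cells, on which finitely many given definable maps are analytic. In particular, an infinite definable set contains a nonconstant analytic curve along which these maps are analytic. A definable family of finite sets is, over each cell of a suitable partition, a disjoint union of finitely many analytic graphs.
\item[(O3)] The members of a definable family of functions of one variable are piecewise $C^1$ and monotone, with a uniformly bounded number of pieces.
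\item[(O4)] Closure preserves dimension. If all fibers of a definable surjection are infinite, the target has smaller dimension than the source.
\end{enumerate}

\paragraph{Basic Estimates.}
For a smooth rectifier, $\sigma'$ is bounded, with limits $0$ and $1$ at $-\infty$ and $+\infty$. Hence $|Dh(\theta)|\le C(1+|\theta|)$. Writing $z_i=w\cdot x_i$, the failure of Euler's identity is
\begin{equation}\label{eq:euler}
2G_r-\theta\cdot\nabla G_r=a\,\partial_aG_r-w\cdot\nabla_wG_r=a\sum_ir_i\big(\sigma(z_i)-z_i\sigma'(z_i)\big)=O(|r||a|).
\end{equation}
The field in \eqref{eq:flow} is locally Lipschitz with linear growth. Its flow therefore consists of homeomorphisms of linear growth, and it preserves full support.

Let $v^2=\|\dot\theta\|^2+|\dot\beta|^2$. Differentiating under the integral gives $|\dot r|\le C\sqrt{1+M}\,v$ and
\begin{equation}\label{eq:energy}
\dot F=-v^2\quad(\lambda\text{ constant}),\qquad \frac d{dt}\big(Le^{Q(M)}\big)=-e^{Q(M)}v^2\quad(\lambda=Lq(M)),
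\end{equation}
where $Q(M)=\frac12\int_0^Mq$. In both cases $r$ and $\lambda$ are bounded, and $\int_0^\infty v^2<\infty$. The set $\cO$ of limit points of $r(t)$ is compact and connected.

Suppose $M$ is bounded. Any times $t_j\to\infty$ can be shifted forward by at most $1$ so that $v(t_j)\to0$. Since $\int_t^{t+1}v\to0$, the shift changes $r$, and $\mu$ in $W_2$, by $o(1)$. We call the shifted times \emph{slow}.

\begin{lemma}[Compactness]\label{lem:compact}
For either choice of weight decay, consider solutions with $\mu^j_0\to\mu_0$ in $W_2$. Along a subsequence, $(r^j,\beta^j,M^j)$ converges locally uniformly to the corresponding quantities of a solution starting at $\mu_0$.
\end{lemma}
\begin{proof}
By \eqref{eq:energy}, $r^j$ and $\lambda^j$ are uniformly bounded. On bounded time intervals the flow maps are then bounded by $C(1+|\theta|)$, and $r^j,\beta^j,M^j$ are uniformly Lipschitz. Extract a locally uniform limit. Then $\lambda^j$ and the flow maps converge locally uniformly. As $|\theta|^2$ is uniformly integrable under the $\mu_0^j$, the identities defining $r$ and $M$ pass to the limit.
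\end{proof}
At finite width, solutions solve an ODE and exist for all time by the same bounds. Lemma~\ref{lem:compact} then gives existence for every $\mu_0$.

\paragraph{Large Neurons.}
For $w\in\R^d$, let $A_w=\operatorname{diag}(\mathbf 1_{w\cdot x_i>0})X\Pi_w$, where $\Pi_w$ is the orthogonal projection onto $\{x_i:w\cdot x_i=0\}^\perp$. These matrices form a finite set $\cA$.

\begin{lemma}[Large Neurons]\label{lem:large}
Let $\gamma>0$, $r_j\to r$, $|\theta_j|\to\infty$, and $\nabla G_{r_j}(\theta_j)-\gamma\theta_j=o(|\theta_j|)$. Then some $A\in\cA$ has $|A^\top r|=\gamma$ and, along a subsequence, $h(\theta_j)/|\theta_j|^2\to AA^\top r/(2\gamma)$.
\end{lemma}
\begin{proof}
We may assume $\theta_j/|\theta_j|\to(a,w)$ and $\sigma'(w_j\cdot x_i)\to s_i$. Here $s_i=\mathbf 1_{w\cdot x_i>0}$ whenever $w\cdot x_i\neq0$. With $A=A_w$ we have $(Xw)_+=Aw$, and the limiting equations are
\[
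\gamma a=\ip r{Aw},\qquad \gamma w=a\sum_ir_is_ix_i .
\]
Applying $\Pi_w$ to the second gives $\gamma w=aA^\top r$. Hence $a^2=|w|^2=\frac12$ and $|A^\top r|=\gamma$. Finally, $h(\theta_j)/|\theta_j|^2\to aAw=AA^\top r/(2\gamma)$.
\end{proof}

The next lemma is a finite-data version of the escape regions of \cite{cb,ppp}.

\begin{lemma}[Escape]\label{lem:escape}
Let $0\le\bar\lambda<\cN(r^*)$. There is $\epsilon>0$ with the following property. If $\mu_0$ has full support, and $|r(t)-r^*|\le\epsilon$ and $0\le\lambda(t)\le\bar\lambda$ for all large $t$, then $M(t)\to\infty$.
\end{lemma}
\begin{proof}
Choose $\gamma\in(\bar\lambda,\cN(r^*))$ different from every $|A^\top r^*|$, $A\in\cA$. Let $H=G_{r^*}-\frac\gamma2|\theta|^2$. By Lemma~\ref{lem:large}, $c|\theta|\le|\nabla H|\le C|\theta|$ for large $|\theta|$. By \eqref{eq:euler}, $\theta\cdot\nabla H=2H+O(|\theta|)$. For large $t$ and $|\theta|$ we have $\dot\theta=\nabla H+(\gamma-\lambda)\theta+O(\epsilon|\theta|)$. So wherever $H\ge0$,
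\[
\dot H\ge(c^2-C\epsilon)|\theta|^2-C|\theta|,\qquad \tfrac12\tfrac d{dt}|\theta|^2\ge(\gamma-\bar\lambda-C\epsilon)|\theta|^2-C|\theta| .
\]
For small $\epsilon$ and large $R_0$, the open set $\{H>0,\ |\theta|>R_0\}$ is therefore forward invariant, and $|\theta|$ grows exponentially in it. This set is nonempty, because $G_{r^*}/|\theta|^2\to\cN(r^*)/2$ along a suitable ray. By full support it has positive mass.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigid} (Rigidity)}

Let $\K$ be the field of quotients of complex-valued analytic functions of $\tau$ on an open interval. Let $\Omega$ be its $\K$-vector space of K\"ahler differentials over $\C$. The map $d:\K\to\Omega$ obeys the sum and product rules and kills constants, but it does not obey the chain rule for transcendental functions. We use these standard facts (see \cite{ax}).
\begin{itemize}
\item $du_1,\dots,du_k$ are linearly dependent over $\K$ if and only if $u_1,\dots,u_k$ are algebraically dependent over $\C$.
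\item There is a $\K$-linear \emph{evaluation} map $\Omega\to\K$ with $du\mapsto u'$.
\item There is an additive map $\partial:\Omega\to\Omega$ with $\partial(u_1\,du_2)=u_1'\,du_2+u_1\,d(u_2')$.
\item There is an exterior derivative $\Omega\to\bigwedge^2\Omega$ with $d(u_1\,du_2)=du_1\wedge du_2$.
\end{itemize}
For a real analytic function $\zeta$, define
\[
\eta(\zeta)=d\big(\Phi(\zeta)\big)-\varphi(\zeta)\,d\zeta,\qquad \omega(\zeta)=\frac{d(\varphi(\zeta))}{\varphi(\zeta)}+\zeta\,d\zeta .
\]
The form $\eta(\zeta)$ evaluates to $0$, is odd in $\zeta$, and vanishes for constant $\zeta$. Direct computation gives
\begin{equation}\label{eq:forms}
\partial\omega=0,\qquad\partial\eta=\big(\Phi(\zeta)\big)'\,\omega,\qquad d\omega=0,\qquad d\eta=\varphi(\zeta)\,d\zeta\wedge\omega .
\end{equation}

\begin{lemma}[Independence of Error Functions]\label{lem:ax}
Let $\zeta_1,\dots,\zeta_k$ be nonconstant real analytic functions with $\zeta_i\not\equiv\pm\zeta_j$ for $i\neq j$. Then $\eta(\zeta_1),\dots,\eta(\zeta_k)$ are linearly independent over $\K$.
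\end{lemma}
\begin{proof}
Abbreviate $\eta_j,\omega_j,\Phi_j,\varphi_j$. Let $U$ be the span of the $\omega_j$, and pick a basis $(\alpha_i)$ of $U$ among them. Write $\omega_j=\sum_im_{ji}\alpha_i$. Applying $\partial$ shows that the $m_{ji}$ are constants.

We prove independence modulo $U$. Suppose it fails, and take a relation
\begin{equation}\label{eq:rel}
\sum_{j\in J}c_j\eta_j=\sum_ib_i\alpha_i
\end{equation}
with $J$ minimal and nonempty and all $c_j\neq0$. We may assume $1\in J$ and $c_1=1$.

Applying $\partial$ gives $\sum_jc_j'\eta_j\in U$. This relation has smaller support, so the $c_j$ are constants. Comparing coefficients of $\alpha_i$ then gives $b_i=\sum_jc_jm_{ji}\Phi_j+\text{const}$. The exterior derivative of \eqref{eq:rel} now reads $\sum_jc_j\varphi_j\,d\zeta_j\wedge\omega_j=\sum_jc_j\,d\Phi_j\wedge\omega_j$, that is,
\begin{equation}\label{eq:wedge}
\sum_{j\in J}c_j\,\eta_j\wedge\omega_j=0 .
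\end{equation}
Wedging with all basis elements except $\alpha_i$ shows $\sum_jc_jm_{ji}\eta_j\in U$. By minimality, $m_{ji}$ does not depend on $j\in J$. So $\omega_j=\omega_1$ for all $j\in J$.

For nonconstant $u$, the functions $u$ and $e^u$ are algebraically independent. Hence $\omega_1\neq0$, and $\omega_j=\omega_1$ forces $\zeta_j^2-\zeta_1^2$ to be constant. Thus $\zeta_j^2=s-\gamma_j$, where $s=\zeta_1^2$, $\gamma_1=0$, and the constants $\gamma_j$ are distinct.

By \eqref{eq:wedge}, $\sum_jc_j\eta_j\in\K\omega_1$. Therefore $d(\sum_jc_j\Phi_j)$ lies in the span of $ds$ and $d(e^{-s/2})$. Using $s$ as a local coordinate, we conclude that
\[
\sum_{j\in J}c_j\,\Phi\big(\pm\sqrt{s-\gamma_j}\big)\quad\text{is algebraic over }\C(s,e^{-s/2}).
\]
Continue this function analytically along a loop that winds once around $0$ and around no other $\gamma_j$. The result satisfies the same polynomial equation, and only $\zeta_1$ has changed sign. The difference $2\Phi(\zeta_1)-1$ is thus algebraic over $\C(\zeta_1,e^{-\zeta_1^2/2})$. This contradicts Liouville's theorem that $\Phi$ is not an elementary function \cite{ros}.
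\end{proof}

Write $V_r=G_r-\frac\lambda2|\theta|^2$. A critical point of $V_r$ satisfies
\begin{equation}\label{eq:crit}
\lambda a=\ip r{\sigma(Xw)},\qquad\lambda w=a\sum_ir_i\sigma'(w\cdot x_i)\,x_i .
\end{equation}

\begin{lemma}[Rigid Curves]\label{lem:curve}
Let $p_1,\dots,p_N>0$ be constants. Let $r(\tau)$ and $\theta_l(\tau)$ be real analytic, with $X^\top r=0$ and $\nabla V_r(\theta_l)=0$ for all $\tau$. Suppose that
\begin{equation}\label{eq:H}
\Big\langle y-r-\sum_lp_lh(\theta_l),\,dr\Big\rangle=0\quad\text{in }\Omega .
\end{equation}
Then every $w_l$ is constant.
\end{lemma}
\begin{proof}
Let $z_{li}=w_l\cdot x_i$ and $\Psi=\frac12|r|^2-\ip yr+\sum_lp_lV_r(\theta_l)\in\K$. Since $\sigma(z)=z\Phi(z)$, we have $d(\sigma(z))=\sigma'(z)\,dz+z\,\eta(z)$. In $d\Psi$, the terms in $dr$ vanish by \eqref{eq:H}, and the terms in $d\theta_l$ vanish by criticality. This leaves
\[
d\Psi=\sum_{l,i}p_la_lr_i\,z_{li}\,\eta(z_{li}).
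\]
Evaluating gives $\Psi'=0$. So $\Psi$ is constant, and $d\Psi=0$.

Group the pairs $(l,i)$ with nonconstant $z_{li}$ into classes $\mathcal C$ according to equality up to sign, so that $z_{li}=\pm\zeta_{\mathcal C}$. The form $z\,\eta(z)$ is even in $z$. Lemma~\ref{lem:ax} therefore gives
\[
\sum_{(l,i)\in\mathcal C}p_la_lr_i\equiv0\qquad\text{for every class }\mathcal C .
\]
The function $\psi=\sigma'-\frac12$ is odd. As $X^\top r=0$, we may replace $\sigma'$ by $\psi$ in \eqref{eq:crit}. For any two parameter values $\tau$ and $\tau_1$, it follows that
\[
\lambda\sum_lp_l\,w_l(\tau)\cdot w_l'(\tau_1)=\sum_{\mathcal C}\psi\big(\zeta_{\mathcal C}(\tau)\big)\,\zeta_{\mathcal C}'(\tau_1)\sum_{(l,i)\in\mathcal C}p_la_l(\tau)r_i(\tau)=0 .
\]
Differentiating in $\tau$ at $\tau=\tau_1$ gives $\sum_lp_l|w_l'(\tau_1)|^2=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
If the claim fails, (O1) and (O2) give an analytic curve of critical points along which $(\theta_l)$ is nonconstant. On it $X^\top r=0$, so $\ip{X\beta}{dr}=0$. This is \eqref{eq:H} with $p_l=1/m$. Hence the $w_l$ are constant. For fixed $w_l$, the function $F$ is strictly convex in $(a_1,\dots,a_m,X\beta)$. So the $a_l$ are constant too, a contradiction.
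\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv} (Convergence)}

By \eqref{eq:energy}, $M$ is bounded. Taking slow times shows $\cO\subset\ker X^\top$. Define the closed convex cone
\[
\cK(r)=\operatorname{range}X+\operatorname{cone}\{AA^\top r:\ A\in\cA,\ |A^\top r|=\lambda\}.
\]

\paragraph{Step 1: Branches of critical neurons.}
Fix $r\in\ker X^\top$. Lemma~\ref{lem:curve}, with $N=1$ and $r$ constant, shows that $w$ is constant along every analytic curve of critical points of $V_r$. By \eqref{eq:crit}, so is $a$. Thus $V_r$ has finitely many critical points.

By (O2), $\ker X^\top$ is a finite union of locally closed definable sets $S$ with two properties. Over $S$, the critical points of $V_r$ form distinct continuous definable branches $\theta_1(r),\dots,\theta_N(r)$. The set $\{A\in\cA:|A^\top r|=\lambda\}$ is constant on $S$.

\paragraph{Step 2: Fixed masses allow finitely many residuals.}
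For such an $S$ and any $p\in[0,\infty)^N$, we claim that the definable set
\[
Z(S,p)=\Big\{r\in S:\ y-r-\sum_lp_lh(\theta_l(r))\in\cK(r)\Big\}
\]
is finite. Otherwise it contains a nonconstant analytic curve along which the branches, and a choice of coefficients in $\cK(r)$, are analytic. Along it $X^\top dr=0$. For each matrix $A$ in the definition of $\cK(r)$, also $\ip{AA^\top r}{dr}=\frac12d|A^\top r|^2=0$. So \eqref{eq:H} holds, and $w_l$ is constant whenever $p_l>0$. By \eqref{eq:crit}, $\sum_lp_lh(\theta_l)=K_0r$ with the constant matrix
\[
K_0=\lambda^{-1}\sum_lp_l\,\sigma(Xw_l)\sigma(Xw_l)^\top\succeq0 .
\]
Let $r,\hat r$ lie on the curve. By Cauchy--Schwarz, every element of $\cK(r)$ has nonnegative inner product with $r-\hat r$. Hence $\ip{y-(I+K_0)r}{r-\hat r}\ge0$. Adding the same inequality with $r$ and $\hat r$ exchanged gives $r=\hat r$, a contradiction.

\paragraph{Step 3: Limits are stationary.}
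Suppose $t_j\to\infty$, $r(t_j)\to r\in S$, and $\mu_{t_j}\to\mu$ weakly. We claim that $\mu=\sum_lp_l\delta_{\theta_l(r)}$ for some $p$ with $r\in Z(S,p)$.

We may take the times slow. Lower semicontinuity gives $\int|\nabla V_r|^2d\mu=0$, so $\mu$ has the stated form. Fix $\epsilon>0$. By Lemma~\ref{lem:large}, there is $\rho>1+\max_l|\theta_l(r)|$ such that, for large $j$,
\[
\operatorname{dist}\big(h(\theta),\cK(r)\big)\le\epsilon|\theta|^2\quad\text{whenever }|\theta|>\rho\text{ and }|\nabla V_{r(t_j)}(\theta)|\le|\theta|/\rho .
\]
The other neurons with $|\theta|>\rho$ contribute at most $C\rho^2v(t_j)^2\to0$ to $f(\mu_{t_j})$. The contribution of the neurons with $|\theta|\le\rho$ tends to $f(\mu)$. So $y-r-f(\mu)$ is within $\epsilon\sup_tM$ of the convex cone $\cK(r)$. Letting $\epsilon\to0$ proves the claim.

\paragraph{Step 4: The masses freeze.}
Finitely many sets $S$ cover $\cO$. For one of them, $S\cap\cO$ is dense in a nonempty relatively open part of $\cO$. Since $S$ is locally closed, there are $r_0\in\cO$ and a closed ball $B$ centered at $r_0$ with $\cO\cap B\subset S$.

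Choose $\epsilon>0$ so that the closed $3\epsilon$-balls around the $\theta_l(r_0)$ are disjoint. Shrink $B$ so that $|\theta_l(r)-\theta_l(r_0)|\le\epsilon$ on $\cO\cap B$, and so that $\cO\not\subset B$ unless $\cO=\{r_0\}$. Let $\chi_l$ be a smooth cutoff equal to $1$ on the $2\epsilon$-ball around $\theta_l(r_0)$ and supported in the $3\epsilon$-ball.

For $r\in\cO\cap B$, the function $V_r$ has no critical point in $\operatorname{supp}\nabla\chi_l$. By compactness, $|\nabla V_{r(t)}|\ge c>0$ on this support for all large $t$ with $r(t)\in B$. At these times
\begin{equation}\label{eq:freeze}
\Big|\frac d{dt}\int\chi_l\,d\mu_t\Big|=\Big|\int\nabla\chi_l\cdot\nabla V_{r(t)}\,d\mu_t\Big|\le Cv(t)^2,
\end{equation}
and the right side is integrable in time.

\paragraph{Step 5: Conclusion.}
Suppose $\cO\neq\{r_0\}$. Choose $s_j\to\infty$ with $r(s_j)\to r_0$, and let $s_j'$ be the first later time at which $r$ reaches $\partial B$. By \eqref{eq:freeze}, along a subsequence each $\int\chi_l\,d\mu_t$ converges to a number $p_l$, uniformly in $t\in[s_j,s_j']$.

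Take any positive $\rho$ smaller than the radius of $B$. For large $j$, pick $t_j\in[s_j,s_j']$ with $|r(t_j)-r_0|=\rho$. The measures $\mu_{t_j}$ are tight. Step 3, applied to a subsequence, gives a point of $Z(S,p)$ at distance $\rho$ from $r_0$, with the same $p$ for every $\rho$. This contradicts Step 2.

So $r(t)\to r_0$. Then \eqref{eq:freeze} holds for all large $t$, and the masses $\int\chi_l\,d\mu_t$ converge. By tightness and Step 3, $\mu_t$ converges weakly to a measure supported on the $\theta_l(r_0)$. \qed

\subsection{Proof of Theorem~\ref{thm:fit} (Fitting Every Dataset)}

Write $r=r_\infty$. Since $M$ is bounded, Lemma~\ref{lem:escape} gives $\cN(r)\le\lambda$. Together with $X^\top r=0$, this yields $\ip r{\hat y}\le\lambda P(\hat y)$ for every $\hat y\in\R^n$. Taking $\hat y$ to be a sign vector of $r$ gives $\sum_i|r_i|\le\lambda\Gamma$.

Next,
\[
\frac12\frac d{dt}\int a^2d\mu_t=\ip{r(t)}{f(\mu_t)}-\lambda\int a^2d\mu_t .
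\]
Since $X\beta(t)$ is bounded and $X^\top r=0$, the first term on the right tends to $\ip ry-|r|^2$. Hence $\int a^2d\mu_t\to\alpha:=(\ip ry-|r|^2)/\lambda$. Now \eqref{eq:compete} follows from
\[
\tfrac12|r|^2+\lambda\alpha=\ip r{\hat y}+\ip r{y-\hat y}-\tfrac12|r|^2\le\lambda\hat P+\tfrac12|y-\hat y|^2 .
\]
In particular, $\frac12|r|^2+\lambda\alpha\le\lambda P(y)$.

For GELU, $|\sigma(z)-z\sigma'(z)|=z^2\varphi(z)\le\frac13$. By \eqref{eq:euler}, the quantity $b=\int(|w|^2-a^2)\,d\mu_t$ satisfies
\[
\tfrac12\dot b\le\tfrac13\sum_i|r_i(t)|\int|a|\,d\mu_t-\lambda b .
\]
So $\limsup b\le\frac13\Gamma\sqrt\alpha$. Since $F=L+\lambda\int a^2d\mu_t+\frac\lambda2b$, this proves \eqref{eq:fit}. \qed

\subsection{Proof of Theorem~\ref{thm:sard} (Sard Theorem for All Widths)}

For fixed $\tilde r$, the definition of $\delta$ involves $\mu$ only through the mean of $(h,|\theta|^2,|\nabla G_{\tilde r}|^2)\in\R^{n+2}$. A mean lies in the convex hull of the range. By Carath\'eodory's theorem we may therefore restrict to $\mu=\sum_{l=1}^{n+3}p_l\delta_{\theta_l}$. Hence $\delta$, $\Lambda$ and $\Lambda^+$ are definable. Both sets are invariant under positive scaling of $r$.

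If $(f,r)\in\Lambda$, then $\delta(f,r,R)\to0$ as $R\to\infty$. Indeed, if $\Delta=0$ is approached with bounded $R$, then $\delta=0$ for all large $R$. Otherwise $\liminf_{R\to\infty}\delta=0$, and the limit exists by (O3).

\paragraph{The form $\ip r{df}$ vanishes on $\Lambda$.}
Let $(f(s),r(s))$, $s\in[0,1]$, be a definable $C^1$ curve in $\Lambda$. For $\epsilon\in(0,1)$, let
\[
I_{\epsilon,R}=\{s:\delta(f(s),r(s),R)<\epsilon\}.
\]
Its measure tends to $1$ as $R\to\infty$. By (O1), choose witnesses $(p_l,\theta_l,\tilde r)$ definably in $(s,\epsilon,R)$. Put $\tilde f=\sum_lp_lh(\theta_l)$ and $\xi_l=\sqrt{p_l}\,\theta_l$.

By (O3), up to finitely many points, $I_{\epsilon,R}$ splits into a number of intervals that is bounded independently of $\epsilon$ and $R$, with the following properties. On each interval, all coordinates of $p_l,\theta_l,\xi_l,\tilde r,\tilde f$ are $C^1$ and monotone, and each $p_l$ is positive or identically zero. Discard the atoms of mass zero. With $G=G_{\tilde r}$, and with $d$ now denoting the ordinary differential,
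\[
\ip{\tilde r}{d\tilde f}=\sum_l\sqrt{p_l}\,\nabla G(\theta_l)\cdot d\xi_l+\sum_l\big(G-\tfrac12\theta\cdot\nabla G\big)(\theta_l)\,dp_l .
\]
We have $|\xi_l|\le\sqrt R$ and $\sqrt{p_l}\,|\nabla G(\theta_l)|\le\epsilon/(\sqrt R\log R)$. By monotonicity, the first sum integrates to $O(\epsilon)$. For the second sum, the two expressions in \eqref{eq:euler} give
\[
\big|G-\tfrac12\theta\cdot\nabla G\big|(\theta_l)\le\min\Big\{\frac{\epsilon}{p_l\log R},\ C\sqrt{\frac R{p_l}}\Big\}.
\]
Use the first bound for $p_l\ge\epsilon^2/R$ and the second for smaller $p_l$. The integral over $p_l\in[0,1]$ is then $O(\epsilon\log(e/\epsilon))$, uniformly in $R$.

On each interval we also have
\[
\int\ip r{df}-\int\ip{\tilde r}{d\tilde f}=\int\ip{r-\tilde r}{d\tilde f}+\int\ip r{d(f-\tilde f)}=O(\epsilon).
\]
For the first term we used that $\tilde f$ has bounded monotone coordinates, and for the second we integrated by parts. Summing over the intervals, and letting $R\to\infty$ and then $\epsilon\to0$, gives $\int_0^1\ip r{df}=0$. The same holds on every subinterval, so $\ip r{f'}\equiv0$.

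\paragraph{Dimension count.}
A definable curve in $\Lambda^+$ lifts piecewise to a curve in $\Lambda$ and a curve $\beta(s)$. As $X^\top r=0$, the form $\ip r{df}$ vanishes on $\Lambda^+$ as well. On each cell of $\Lambda$ or $\Lambda^+$, its exterior derivative $\sum_idr_i\wedge df_i$ vanishes too. The cells are thus isotropic in the symplectic space $\R^{2n}$, so they have dimension at most $n$.

Apply (O4) to the map $(f,r)\mapsto f+r$. The labels violating (i) form a set of dimension less than $n$. Apply (O4) also to $(f,r)\mapsto f$ on $(\Lambda\cup\Lambda^+)\cap\{r\ne0\}$, whose fibers contain rays. The labels violating (ii) likewise form a set of dimension less than $n$. Let $\cE$ be the closure of the union of these two sets. \qed

\subsection{Proof of Theorem~\ref{thm:zero} (Zero Loss)}\label{app:zero}

By (ii) and compactness, there is $\rho>0$ with $\Delta(y,u)\ge2\rho$ for all unit vectors $u$. Write $R=e+M$. Since $\Delta$ is Lipschitz, every network with $|r|\le\rho$ satisfies
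\begin{equation}\label{eq:PL}
\|\nabla G_u\|\ge\frac{\rho\,|u|}{\sqrt R\log R}\qquad\text{for all }u\in\R^n .
\end{equation}

\paragraph{Step 1: Convergence once $|r|<\rho$.}
This step applies to any $\mu_0$. Take $\varepsilon_0\le1$. While $|r|\le\rho$, \eqref{eq:q} and \eqref{eq:PL} give $\lambda\sqrt M\le\frac12\|\nabla G_r\|$. Hence $-\dot L\ge\frac12\|\nabla G_r\|^2$ and $v\le\frac32\|\nabla G_r\|$. So $|r|$ keeps decreasing, and as long as $r\neq0$,
\[
-\frac d{dt}|r|\ge\frac{\rho\,v}{3\sqrt R\log R}\ge\frac\rho6\,\Big|\frac d{dt}\log\log R\Big| .
\]
Thus $\log\log R$ increases by at most $6$, and $M$ stays bounded. The first inequality now gives $\int v<\infty$, so $\mu_t$ converges in $W_2$. By \eqref{eq:PL}, $L$ decays exponentially. The bound on $M$ and the rate depend only on $\rho$ and on a bound for $M$ at the start of this step.

\paragraph{Step 2: Choice of $\varepsilon_0$.}
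Let $Z$ be the finite set in (i). Fix $\bar\lambda>0$ smaller than $\cN(r^*)$ for every nonzero $r^*\in Z$. Fix $\epsilon\in(0,\rho)$ so small that Lemma~\ref{lem:escape} applies at each such $r^*$, and that the open $\epsilon$-balls around the points of $Z$ are disjoint. By compactness, we can choose $\varepsilon_0\le1$ with $\varepsilon_0|y|^2\le\bar\lambda$ such that these balls cover
\[
Y=\big\{r:\ |r|\le|y|,\ \Delta(y-r,r)\le\tfrac12\varepsilon_0|y|^2\big\}.
\]

\paragraph{Step 3: The residual falls below $\rho$.}
Suppose $|r(t)|\ge\rho$ for all $t$. Since $Le^{Q(M)}$ is nonincreasing and $Q\to\infty$, the norm $M$ is bounded.

Let $r\in\cO$, and approach it along slow times. Then
\[
\int a\dot a\,d\mu_t=\ip{r(t)}{y-r(t)}-\lambda\int a^2d\mu_t\longrightarrow0 .
\]
So $\ip r{y-r}\ge0$, which gives $|r|\le|y|$. Moreover $\|\nabla G_{r(t)}\|\le v+\lambda\sqrt M$, so \eqref{eq:q} gives
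\[
\sqrt R\log R\,\|\nabla G_{r(t)}\|\le\varepsilon_0L+o(1).
\]
Therefore $\cO\subset Y$, and $\lambda(t)\le\varepsilon_0L\le\bar\lambda$ for large $t$.

Being connected, $\cO$ lies in the $\epsilon$-ball around a single $r^*\in Z$. We have $r^*\neq0$ because $\epsilon<\rho$. Lemma~\ref{lem:escape} now gives $M\to\infty$, a contradiction. So Step 1 eventually applies. \qed

\subsection{Proof of Theorem~\ref{thm:finite} (Finite Width)}

Call a state \emph{good} if $F<\lambda(C_*+1)$ in cases (a) and (b). In case (c), call it good if $|r|<\rho$, with $\rho$ as in Appendix~\ref{app:zero}.

We claim that there are a time $T$ and a bounded $W_2$-neighborhood $\mathcal U$ of $\mu_0$ such that every solution starting in $\mathcal U$ is good at some time $t\le T$. Otherwise there are $\mu_0^j\to\mu_0$ with solutions that are not good anywhere on $[0,j]$. Lemma~\ref{lem:compact} then gives a solution from $\mu_0$ that is never good. This contradicts Theorem~\ref{thm:fit} or Theorem~\ref{thm:zero}.

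The $W_2$ topology is generated by the second moment and the integrals of bounded continuous functions. So the empirical measure lies in $\mathcal U$ once finitely many such averages are close to their means. Since $|\theta|^2$ is subexponential under $\mu_0$, the Hoeffding and Bernstein inequalities bound the probability of failure by $Ce^{-cm}$. As $F$ is nonincreasing, this proves (a).

For (b), define the matrix $K$ by $u^\top Ku=\|\nabla G_u\|^2+|X^\top u|^2$, and let $\bar M=(1+\sqrt{2C_*+2})^2$. There is $\kappa_0=\kappa_0(X,y)>0$ such that every network with $M\le\bar M$ and $|r|^2\le\kappa_0$ has $K\succeq\kappa_0I$. Otherwise there are networks with $M\le\bar M$ and $r\to0$, and unit vectors $u_j$ with $u_j^\top K_ju_j\to0$. Along a subsequence, $f(\mu_j)$ and $X\beta_j$ converge and $u_j\to u$. Then $(y,u)\in\Lambda^+$, contradicting (ii).

Let $\lambda_0=\kappa_0/(2C_*+2)$, so that $|r(T)|^2<\kappa_0$. After time $T$, and while $M\le\bar M$,
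\[
-\dot L=v^2=r^\top Kr\ge\kappa_0|r|^2 .
\]
Hence $\int_T^tv\le|r(T)|/\sqrt{\kappa_0}<1$, and $M$ never reaches $\bar M$. So the parameters converge and $L$ decays at rate $2\kappa_0$.

For (c), $M$ is bounded on $[0,T]$ uniformly over $\mathcal U$. Step 1 of Appendix~\ref{app:zero} therefore gives convergence, with a rate and a bound on $M$ that do not depend on $m$. Define $K$ without the term $|X^\top u|^2$. Then \eqref{eq:PL} bounds $K$ from below at the limit.

In both cases the limit has $r=0$. The Hessian of $L$ there is $J^\top J$, where $J$ is the Jacobian of the predictions and $JJ^\top=K$. Its nonzero eigenvalues are thus the $n$ eigenvalues of $K$. These are bounded below as shown, and above by $C(1+M)$. \qed

\section{Related Work}\label{app:related}

\textbf{Symmetry and overparameterization.} \c{S}im\c{s}ek et al.\ \cite{simsek} describe the manifolds of minima and critical points produced by neuron splitting. Sareen et al.\ \cite{sareen} compute the effect of splitting on curvature and volume. Theorem~\ref{thm:rigid} shows that, in our setting, weight decay leaves no manifold of critical neurons of any origin.

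\textbf{Mean-field convergence.} The closest earlier results are those of Chizat and Bach \cite{cb}, Wojtowytsch \cite{woj}, and Petit, Poon and Peyr\'e \cite{ppp}. They assume convergence of the measure or of the potential that drives the neurons. The escape argument is theirs. Lemma~\ref{lem:escape} only adapts it to finite data and varying weight decay. Our contribution is to prove that the residual settles well enough for that argument to apply.

Earlier unconditional guarantees use further ingredients, such as injected noise \cite{mmn}, linearly independent inputs with fixed output weights \cite{cvb}, or a homogeneous parameterization with slowly moving positions \cite{conic}. For Gaussian mixtures, Wang et al.\ \cite{wfr} prove convergence of Wasserstein--Fisher--Rao descent by transferring a finite-dimensional gradient inequality to measures. In that dynamics the masses of the particles are trained. In \eqref{eq:flow} they are not, and a non-homogeneous neuron cannot absorb its mass by rescaling. For ReLU itself, Boursier and Flammarion \cite{bf} exhibit failure at arbitrarily large width, on a set of datasets of positive measure, for a class of small initializations.

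\textbf{Critical points for generic labels.} Sard-type arguments in the labels appear in \cite{sontag,cooper} at fixed width. Obtaining generic finiteness from a dimension bound follows \cite{dil}. The treatment of critical points at infinity, including the use of the radius as a parameter, follows \cite{kos,dacunto}. Uniformity in the width requires control of the masses as well, which is the source of the factor $\log R$. The finite family of matrices in Lemma~\ref{lem:large} reflects the description of ReLU stationary points by convex programs in \cite{wlp}.

\textbf{Functional transcendence.} The method of Lemma~\ref{lem:ax} is that of Ax \cite{ax}, and general Ax--Schanuel theorems for differential equations are developed in \cite{bcfn}. We claim no novelty for that method. To our knowledge, its use to prove convergence of a training dynamics is new.

\end{document}
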